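\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\He}{\mathsf{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title{The Exact Storage--Convergence Law of Preconditioned Conjugate Gradient Detection in the Massive MIMO Limit}
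\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A preconditioner trades memory for iterations. In this paper, we determine the best possible exchange rate for linear detection in the massive MIMO limit. The detector may store any $RN^2$ bits about the $N\times N$ Gram matrix and then use exact matrix-vector products in any manner. Its convergence exponent is measured as first $N$, and then the number of products, tends to infinity. First, for unitarily invariant Gram matrices satisfying regularity conditions, we prove a coding theorem and a strong converse. They are governed by the same constrained logarithmic energy and differ by the logarithm of the condition number. Then, we consider correlated Rayleigh channels, with zero-forcing detection or with LMMSE detection and no user-side correlation. The bounds meet as the ratio of user antennas to base station antennas tends to zero. In this limit, storage adds an explicit function $G_0(R)$ to the exponent. It behaves as $(3R\ln 2/16)^{1/3}$ for small $R$ and equals $R\ln2+1/4$ beyond $0.361$ bit. The optimum is attained by ordinary preconditioned conjugate gradient (CG) iterations. The preconditioner, taken from an exponentially large codebook, packs the eigenvalues into narrow clusters and leaves the condition number of the whitened system essentially unchanged.
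\end{abstract}

\begin{IEEEkeywords}
Conjugate gradient, logarithmic potential theory, massive MIMO detection, preconditioning, rate-distortion theory
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{inear} detection in a massive multiple-input-multiple-output (MIMO) uplink solves one Gram system per received vector. The matrix stays fixed over a coherence block. A receiver can therefore inspect it once, store a preconditioner, and reuse the preconditioner in every run of the conjugate gradient (CG) method \cite{yin}.

Recent designs combine preconditioning with short word lengths. Fang \emph{et al.} \cite{fang} proposed finite-precision CG detection with a block-Jacobi preconditioner and derived a break-even rule that weighs its cost against the iterations it saves. A six-bit preconditioned equalizer was studied in \cite{wang}, and error bounds for low-precision preconditioners were proved in \cite{bake}. The classical optimality guarantees \cite{sluis,demmel} compare a (block) Jacobi preconditioner with others of the same sparsity pattern, in terms of the condition number.

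Lower bounds have developed separately. For positive definite systems with condition number $\kappa$, order $\sqrt\kappa\log(1/\varepsilon)$ matrix-vector products are necessary for accuracy $\varepsilon$, both for deterministic \cite{ny} and for randomized algorithms \cite{dem}; see also \cite{bhsw}. These bounds allow no stored information about the matrix. A memory lower bound for a class of preconditioned regression methods appears in \cite{memory}. Moreover, the behavior of unpreconditioned CG on Wishart matrices is known precisely \cite{dt}.

These results leave open the question behind the break-even rule of \cite{fang}: \emph{exactly how much convergence speed can a given number of stored bits buy?} An answer needs a converse that covers every use of the bits, including uses that do not resemble a preconditioner, and a scheme with the same constant.

In this paper, we give such an answer in the massive MIMO limit. Our main contributions are as follows.
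\begin{itemize}
\item \textbf{Coding theorem and strong converse.} We associate with a spectral law $\mu$ and a storage rate $R$ a number $\rho_\mu(R)$, defined by a constrained logarithmic energy. For regular unitarily invariant matrices with spectrum in $[\lambda_-,\lambda_+]$, we prove that the best asymptotic error factor per product lies between $\rho_\mu(R)/\lambda_+$ and $\rho_\mu(R)/\lambda_-$. The converse holds for all adaptive algorithms.
\item \textbf{Closed-form law for massive MIMO.} We evaluate $\rho_\mu(R)$ for Rayleigh channels, under zero-forcing (ZF) detection or under linear minimum mean squared error (LMMSE) detection without user-side correlation. As the load tends to zero, we obtain the optimal exponent at every $R>0$, with an error that tends to zero. For uncorrelated channels and LMMSE detection, the same holds at every load below one as the signal-to-noise ratio (SNR) tends to zero.
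\item \textbf{Structure of an optimal preconditioner.} In these limits, no algorithm outperforms preconditioned CG. After statistical whitening, the preconditioner can be taken arbitrarily close to the identity. It acts by clustering eigenvalues.
\end{itemize}
The scheme is nonconstructive. At a fixed condition number, we do not close the gap between the two bounds.

Several of our tools are borrowed. The constrained energy problem is due to Rakhmanov \cite{rakh}, and it was applied to the superlinear convergence of CG in \cite{bk}. Logarithmic energy as a volume of matrices is the basis of free entropy \cite{voic}. Random codebooks come from rate-distortion theory \cite{ct}. Tracking a Schur complement under adaptive queries follows \cite{bhsw}. Guessing the stored word and solving many instances is standard for computation with advice \cite{yao,aar}.

\textit{Organization:} Section \ref{sec:sys} defines the system and the detector model. Section \ref{sec:gen} states the coding theorem and the converse. Section \ref{sec:mimo} derives the closed forms. Section \ref{sec:num} evaluates them and discusses their scope, and Section \ref{sec:con} concludes.

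\textit{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\mathbf v\|_{\A}^2=\mathbf v^\He\A\mathbf v$. The vector $\bl$ lists eigenvalues in increasing order. For nonnegative measures, $|\nu|$ is the total mass, and $\nu\le\mu$ means that $\mu-\nu$ is nonnegative. The logarithmic energy is $\cL(\nu)=\iint\ln|x-y|\,d\nu(x)d\nu(y)$. Lebesgue measure on Hermitian matrices is taken in the diagonal entries and the real and imaginary parts of the entries below the diagonal.

\section{System Model}\label{sec:sys}
As in \cite{fang}, a base station with $M$ antennas receives
\begin{align}
\mathbf y=\mathbf H\mathbf x+\mathbf n,\qquad \mathbf H=\mathbf R_r^{1/2}\boldsymbol\Omega\mathbf R_t^{1/2}\in\mathbb C^{M\times N}.
\end{align}
The entries of $\boldsymbol\Omega$ are i.i.d. $\mathcal{CN}(0,1/M)$. The correlation matrices have entries $\zeta_r^{|i-j|}$ and $\zeta_t^{|i-j|}$, with $0\le\zeta_r,\zeta_t<1$. The symbols are i.i.d. with unit power, and $\mathbf n\sim\mathcal{CN}(\mathbf 0,\sigma_n^2\I)$ with $\sigma_n>0$. The channel, the symbols and the noise are independent. We let $N\to\infty$ with load $N/M\to c\in(0,1)$.

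The linear estimate is $\A^{-1}\bb$, where
\begin{align}
\A=\mathbf H^\He\mathbf H+\xi\I,\qquad \bb=\mathbf H^\He\mathbf y .
\end{align}
Here $\xi=0$ for ZF and $\xi=\sigma_n^2$ for LMMSE detection. The relative error of an approximation $\hat{\mathbf x}$ is
\begin{align}
\err=\|\hat{\mathbf x}-\A^{-1}\bb\|_{\A}\big/\|\A^{-1}\bb\|_{\A}.
\end{align}

\begin{definition}[\textit{Storage-Limited Detector}]
An $(R,k)$-detector has two stages. The first sees the channel and stores a word of $\lfloor RN^2\rfloor$ bits. The second sees this word and $\bb$, requests $k$ adaptively chosen exact products $\mathbf v\mapsto\A\mathbf v$, and outputs $\hat{\mathbf x}$. Both stages are arbitrary measurable procedures. They know the channel statistics and may share independent randomness.
\end{definition}

Since $\A$ has $N^2$ real parameters, $R$ is the number of bits per parameter.

\begin{definition}[\textit{Optimal Exponent}]
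The exponent $g^*(R)$ is the supremum of all $g$ with the following property. For every sufficiently large fixed $k$, there are $(R,k)$-detectors with $\Pr[\err\le e^{-gk}]\to1$ as $N\to\infty$.
\end{definition}

Thus high accuracy $\varepsilon$ costs about $\ln(1/\varepsilon)/g^*(R)$ products.

\begin{example}
For uncorrelated channels and ZF detection, plain CG reduces the error by the factor $\sqrt c$ per iteration \cite{dt}. The simulations in \cite{fang} use $N=32$ and four diagonal blocks in $\mathtt{fp64}$. This preconditioner has $R=16$.
\end{example}

Throughout, the MIMO results assume that $\xi=0$ or $\zeta_t=0$. We replace $\A$ and $\bb$ by $\mathbf R_t^{-1/2}\A\mathbf R_t^{-1/2}$ and $\mathbf R_t^{-1/2}\bb$. This whitening maps detectors to detectors and preserves $\err$. It gives
\begin{align}
\A=\W+\xi\I,\qquad \W=\boldsymbol\Omega^\He\mathbf R_r\boldsymbol\Omega .
\end{align}
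The general theorems use only the following properties.

\begin{assumption}[\textit{Regular Ensemble}]\label{ass}
There are constants $0<\lambda_-<\lambda_+$ and $C_0$, and a probability measure $\mu$ with a bounded density, such that:
\begin{enumerate}
\item[(i)] $\A$ is unitarily invariant. Its spectrum lies in $[\lambda_-,\lambda_+]$ with probability tending to one, and its empirical spectral law tends weakly to $\mu$ in probability.
\item[(ii)] $\A$ has a Lebesgue density $p$. As a function of the eigenvalues, it is positive on $[\lambda_-,\lambda_+]^N$ and satisfies $|\ln p(\bl)-\ln p(\bl')|\le C_0N\|\bl-\bl'\|_1$ there.
\item[(iii)] $\|\bb\|^2\le C_0N$ with probability tending to one. Whenever the spectrum lies in $[\lambda_-,\lambda_+]$, the conditional density of $\bb$ given the channel is at most $C_0^N$.
\end{enumerate}
\end{assumption}

For $0\le c<1$, let $\bar\mu_c$ be the standardized Marchenko--Pastur law, with density
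\begin{align}\label{eq:mp}
\frac{\sqrt{4-(x-\sqrt c)^2}}{2\pi(1+\sqrt c\,x)},\qquad |x-\sqrt c|\le2 .
\end{align}
In particular, $\bar\mu_0$ is the semicircle law. Put $\varsigma=(1+\zeta_r^2)/(1-\zeta_r^2)$.

\begin{lemma}[\textit{Regularity of the MIMO Model}]\label{lem:reg}
Let $\xi=0$ or $\zeta_t=0$. The whitened system satisfies Assumption \ref{ass} in both of the following cases.
\begin{enumerate}
\item[(a)] $\zeta_r=0$ and $0<c<1$. Then $\mu$ is the image of $\bar\mu_c$ under $x\mapsto1+\xi+\sqrt c\,x$. Any $\lambda_-\in(\xi,\xi+(1-\sqrt c)^2)$ and $\lambda_+>\xi+(1+\sqrt c)^2$ are admissible.
\item[(b)] $\zeta_r$ is fixed and $c$ is sufficiently small. Then one can take $\lambda_\pm=1+\xi\pm C\sqrt c$, with $C$ depending only on $\zeta_r$. The image of $\mu$ under $x\mapsto(x-1-\xi)/\sqrt{c\varsigma}$ has density at most $2/\pi$ and tends weakly to $\bar\mu_0$ as $c\to0$.
\end{enumerate}
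\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:reg}.
\end{IEEEproof}

\section{Storage-Limited CG Detection}\label{sec:gen}
In this section, we first describe the detector and its exponent. Then, we prove a converse in terms of the same quantity.

\begin{definition}[\textit{$R$-Bit Logarithmic Capacity}]
For $R\ge0$, define $\rho_\mu(R)$ by
\begin{align}\label{eq:rho}
\ln\rho_\mu(R)=\sup_{0\ne\nu\le\mu}\frac{\cL(\nu)-R\ln2}{|\nu|^2}.
\end{align}
\end{definition}
Under Assumption \ref{ass}, $0<\rho_\mu(R)\le\lambda_+$. Translating $\mu$ does not change $\rho_\mu(R)$, and dilating $\mu$ by $a>0$ multiplies it by $a$.

\subsection{Proposed Clustering-Preconditioned CG Detection}
The detector is summarized in Algorithm \ref{alg}. Its second stage is standard preconditioned CG started at zero. The first stage minimizes the classical error bound \cite{green}
\begin{align}\label{eq:pcg}
\err\le\min_{\deg\varphi\le k,\ \varphi(0)=1}\ \max_{x\in\operatorname{spec}(\bP\A)}|\varphi(x)| .
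\end{align}

\begin{algorithm}[t]
\caption{Clustering-Preconditioned CG Detection}\label{alg}
\DontPrintSemicolon
\KwIn{$\A$, $\bb$, $k$, and a fixed codebook of $2^{\lfloor RN^2\rfloor}$ positive definite matrices}
\KwOut{$\hat{\mathbf x}$}
Once per channel, store the index of a codeword $\bP$ that minimizes the right-hand side of \eqref{eq:pcg}\;
For each $\bb$, run $k$ CG iterations, applying $\bP$ to the residual as the preconditioner\;
\end{algorithm}

\begin{theorem}[\textit{Coding Theorem}]\label{th:ach}
Let Assumption \ref{ass} hold. Let $R>0$, $\eta_0>0$ and $g<\ln(\lambda_-/\rho_\mu(R))$. There are codebooks whose members satisfy $\|\bP-\I\|\le\eta_0$, and an integer $k_0$ independent of $N$, with the following property. With probability tending to one as $N\to\infty$, Algorithm \ref{alg} has $\err\le e^{-gk}$ for all $\bb\neq\mathbf 0$ and all $k\ge k_0$.
\end{theorem}
\begin{IEEEproof}
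See Appendix \ref{app:ach}.
\end{IEEEproof}

\begin{remark}[\textit{What the Bits Are Spent On}]
Since $\eta_0$ is arbitrary, the condition number of $\bP\A$ is essentially that of $\A$. The gain comes from fine structure. Confining $n$ eigenvalues to a width $\delta$ costs about $n^2\ln(1/\delta)$ nats. With $J$ clusters of $N/J$ eigenvalues each, widths exponentially small in $J$ therefore cost only order $N^2$ bits in total. One root of the CG polynomial then removes a whole cluster. The measure $\nu$ in \eqref{eq:rho} describes which clusters receive a root.
\end{remark}

\subsection{Converse for Arbitrary Detectors}
\begin{theorem}[\textit{Strong Converse}]\label{th:con}
Let Assumption \ref{ass} hold. Let $R\ge0$ and $g>\ln(\lambda_+/\rho_\mu(R))$. For every sufficiently large fixed $k$, every sequence of $(R,k)$-detectors satisfies
\begin{align}
\Pr[\err\le e^{-gk}]\to0\qquad(N\to\infty).
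\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:con}.
\end{IEEEproof}

The proof reveals to the detector all eigenvectors except those of a subfamily of eigenvalues distributed as $\nu$. Running the detector on many right-hand sides then confines the remaining matrix to a set of small volume. Optimizing over $\nu$ produces \eqref{eq:rho}, much as reverse water-filling selects the coded components of a Gaussian source.

\begin{corollary}[\textit{Storage--Convergence Law}]\label{cor}
Under Assumption \ref{ass}, for every $R>0$,
\begin{align}\label{eq:law}
\ln\lambda_-\ \le\ g^*(R)+\ln\rho_\mu(R)\ \le\ \ln\lambda_+ .
\end{align}
If $\A$ is replaced by $\A+\xi\I$ and $\xi\to\infty$, then $g^*(R)-\ln\xi\to-\ln\rho_\mu(R)$.
\end{corollary}
\begin{IEEEproof}
Theorems \ref{th:ach} and \ref{th:con} give \eqref{eq:law}. A shift adds $\xi$ to $\lambda_\pm$ and leaves $\rho_\mu(R)$ unchanged.
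\end{IEEEproof}

\section{Exact Law for Massive MIMO Detection}\label{sec:mimo}
In this section, we solve \eqref{eq:rho} for Rayleigh channels. Then, we identify two limits in which \eqref{eq:law} is exact.

\subsection{Uncorrelated Base Station Antennas}
Define
\begin{align}
\psi(t)&=\sum_{j\ge1}\frac{t^j}{j(j+1)(j+2)},\\
G_c(R)&=\inf_{0<t\le1}\left\{\frac{R\ln2}{t^2}+\psi(t)+\psi(ct)\right\}.\label{eq:G}
\end{align}

\begin{theorem}[\textit{Closed Form at Every Load}]\label{th:mp}
For $0\le c<1$, we have $\rho_{\bar\mu_c}(R)=e^{-G_c(R)}$. Consequently, if $\zeta_r=0$, $0<c<1$, $R>0$, and either $\xi=0$ or $\zeta_t=0$, then
\begin{align}\label{eq:mpb}
\ln\frac{(1-\sqrt c)^2+\xi}{\sqrt c}\le g^*(R)-G_c(R)\le\ln\frac{(1+\sqrt c)^2+\xi}{\sqrt c}.
\end{align}
In particular, for LMMSE detection with $\zeta_r=\zeta_t=0$,
\begin{align}
g^*(R)=\ln(\sigma_n^2/\sqrt c)+G_c(R)+\mathcal O(\sigma_n^{-2}),\quad\sigma_n\to\infty .
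\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:mp}.
\end{IEEEproof}

\subsection{The Massive MIMO Limit}
\begin{theorem}[\textit{Exact Law at Every Storage Rate}]\label{th:main}
Fix $R>0$, $\zeta_r$, $\zeta_t$ and $\sigma_n$, and let $\xi=0$ or $\zeta_t=0$. As $c\to0$,
\begin{align}\label{eq:main}
g^*(R)=\frac12\ln\frac{(1+\xi)^2(1-\zeta_r^2)}{c\,(1+\zeta_r^2)}+G_0(R)+o(1),
\end{align}
and Algorithm \ref{alg} attains the right-hand side. For $R\ge R_0=1/(4\ln2)$,
\begin{align}\label{eq:high}
G_0(R)=R\ln2+\tfrac14 .
\end{align}
For $0<R<R_0$, the function $G_0$ is given parametrically, with $0<t<1$, by
\begin{align}\label{eq:low}
G_0=\frac12+\frac{1-t}{2t}\ln(1-t),\qquad R\ln2=tG_0-\frac{t^2}{4}.
\end{align}
In particular, $G_0(R)\sim(3R\ln2/16)^{1/3}$ as $R\to0$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

\begin{remark}[\textit{Separation of Channel and Storage}]
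In \eqref{eq:main}, the load, the correlation and the SNR enter only the first term. The value of storage is the same function $G_0$ for all of them. Above $R_0$, one more bit per parameter halves the error factor per iteration, exactly as a fourfold increase of $M$ does. Below $R_0$, the marginal gain is larger, and it diverges as $R\to0$.
\end{remark}

\begin{remark}[\textit{Relation to Superlinear Convergence}]
The first identity in \eqref{eq:low} reads $G_0=-t^{-1}\int_0^t\ln\sqrt{1-s}\,ds$. In the theory of \cite{bk}, this is the average extra exponent that plain CG gains over $tN$ iterations on a semicircular spectrum far from the origin. The stored bits make this gain available after a number of iterations that does not grow with $N$.
\end{remark}

\section{Numerical Evaluation and Discussion}\label{sec:num}
\subsection{Value of Storage}
Table \ref{tab} evaluates \eqref{eq:high} and \eqref{eq:low}. These are values of closed forms; no simulation is involved.

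\begin{table}[t]
\centering
\caption{Optimal Gain From Storage in the Massive MIMO Limit}\label{tab}
\begin{tabular}{cccc}
\toprule
$t$ & $R$ (bits) & $G_0(R)$ & Error factor $e^{-G_0(R)}$\\
\midrule
0.25 & 0.0022 & 0.068 & 0.934\\
0.50 & 0.0205 & 0.153 & 0.858\\
0.75 & 0.0881 & 0.269 & 0.764\\
1 & 0.3607 & 0.500 & 0.607\\
1 & 1 & 0.943 & 0.389\\
1 & 4 & 3.023 & 0.049\\
\bottomrule
\end{tabular}
\end{table}

For illustration, consider block-Jacobi preconditioning with $d$ equal blocks on an uncorrelated channel. To first order in $\sqrt c$, it deletes the diagonal blocks of the Wigner-type fluctuation $\W-\I$, which shrinks the semicircle by $\sqrt{1-1/d}$. For $d=4$ the factor is $0.866$, at $R=16$ in $\mathtt{fp64}$. The second row of Table \ref{tab} gives a better factor with $R\approx0.02$.

\subsection{Scope of the Results}
\subsubsection{Fixed Load} For ZF detection, the gap in \eqref{eq:mpb} is $2\ln\frac{1+\sqrt c}{1-\sqrt c}$. It equals $1.48$ at the load $c=1/8$ used in \cite{fang}, and $0.125$ at $c=1/1024$. The exact exponent at a fixed load and SNR remains open. LMMSE detection with $\zeta_t>0$ is not covered, because its whitened matrix is not unitarily invariant.

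\subsubsection{Arithmetic and Complexity} The converse grants exact products. It therefore also covers rounded input and output vectors and independent additive noise. The coding theorem uses exact products, an exponentially large codebook, and a large number of iterations. It is a benchmark and not a practical receiver.

\subsubsection{Error Criterion} We measure the distance to the output of the linear detector. We make no claim about the smallest number of products needed for a given bit error rate.

\section{Conclusions}\label{sec:con}
We have studied how fast a linear MIMO detector can converge when it stores $RN^2$ bits about the channel. For regular unitarily invariant ensembles, a single constrained energy gives both an achievable exponent and a strong converse, up to the logarithm of the condition number. For the Rayleigh models of Theorem \ref{th:main}, the bounds meet in the massive MIMO limit, at every positive storage rate. There, CG with an eigenvalue-clustering preconditioner is optimal among all storage-limited detectors. Efficient codebooks and the exact law at a fixed condition number are natural next questions.

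\appendices
\section{Preliminaries and Proof of Lemma \ref{lem:reg}}\label{app:reg}
We use three standard facts. First, put $D(\bl)=\prod_{i\ne j}|\lambda_i-\lambda_j|$ and $v_N=\prod_{n=0}^{N-1}\pi^n/n!$. Weyl's integration formula \cite{agz} states that, for measurable $f\ge0$,
\begin{align}\label{eq:weyl}
\int f(\X)\,d\X=v_N\!\int D(\bl)\,\E_{\U}f(\U\operatorname{diag}(\bl)\U^\He)\,d\bl ,
\end{align}
where $\bl$ is ordered and $\U$ is Haar unitary.

Second, $\ln|x-y|$ is upper semicontinuous and bounded above on compact sets. Hence, if nonnegative measures $\varpi_n$ on a fixed compact square tend weakly to $\varpi$, then
\begin{align}\label{eq:usc}
\limsup_n\int\ln|x-y|\,d\varpi_n\le\int\ln|x-y|\,d\varpi .
\end{align}

Third, let $Q$ be the quantile function of an atomless law $\mu$, and let $\nu\le\mu$. Then $\nu$ is the image under $Q$ of $\phi(u)\,du$, where $\phi=(d\nu/d\mu)\circ Q$ takes values in $[0,1]$.

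Under Assumption \ref{ass}, we denote by $\mathcal T_N$ the set of matrices with spectrum in $[\lambda_-,\lambda_+]$ whose spectral law is within Wasserstein-1 distance $\epsilon_N$ of $\mu$. We let $\epsilon_N\to0$ so slowly that $\Pr[\A\in\mathcal T_N]\to1$.

\begin{IEEEproof}[Proof of Lemma \ref{lem:reg}]
The matrix $\W$ is unitarily invariant. In case (a), the rest of (i) is the Marchenko--Pastur theorem together with the convergence of the extreme eigenvalues \cite{bs}.

In case (b), the eigenvalues of $\mathbf R_r$ lie in $[1/r_+,r_+]$, where $r_+=(1+\zeta_r)/(1-\zeta_r)$. Their limiting law $\vartheta$ has mean $1$ and second moment $\varsigma$ \cite{gray}. For a unit vector $\mathbf v$, the form $\mathbf v^\He\W\mathbf v$ is a weighted sum of independent exponential variables and has mean $1$. Bernstein's inequality and a $1/4$-net with at most $9^{2N}$ points give $\|\W-\I\|\le C\sqrt c$ with probability tending to one \cite{versh}.

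The spectral law of $\W$ converges \cite{bs}, and the Cauchy transform $f(z)$ of its limit satisfies
\begin{align}\label{eq:fp}
z=\frac1f+\int\frac{r\,d\vartheta(r)}{1-crf},\qquad \Im z>0,\quad\Im f<0 .
\end{align}
Taking imaginary parts gives
\begin{align*}
\frac1{|f|^2}>\int\frac{cr^2\,d\vartheta(r)}{|1-crf|^2}\ge\frac{c\varsigma}{(1+cr_+|f|)^2}.
\end{align*}
Thus $\bar f=\sqrt{c\varsigma}f$ satisfies $|\bar f|\le2$ for small $c$. This bounds the rescaled density by $2/\pi$. With $z=1+\sqrt{c\varsigma}\,\bar z$, equation \eqref{eq:fp} becomes $\bar z=1/\bar f+\bar f\,(1+\mathcal O(\sqrt c))$. Every weak limit point therefore satisfies the equation of the semicircle law.

For (ii), write $\boldsymbol\Omega=\mathbf V\W_0^{1/2}$, where $\W_0$ is Wishart and $\mathbf V$ is an independent Haar isometry. Put $\mathbf C=\mathbf V^\He\mathbf R_r\mathbf V\succeq\I/r_+$. The matrices $\W$ and $\mathbf C^{1/2}\W_0\mathbf C^{1/2}$ are unitarily invariant and have the same eigenvalues, so they have the same law. Hence the density of $\W$ is a mixture of densities proportional to
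\begin{align*}
(\det\W)^{M-N}\exp(-M\operatorname{tr}\mathbf C^{-1}\W).
\end{align*}
Change the eigenvalues of $\A$ from $\bl$ to $\bl'$ within $[\lambda_-,\lambda_+]^N$, keeping the eigenvectors. The logarithm of each such density changes by at most $M(r_++(\lambda_--\xi)^{-1})\|\bl-\bl'\|_1$. The mixture obeys the same bound.

For (iii), given the channel and $\mathbf x$, the whitened $\bb$ is Gaussian with mean $\W\mathbf R_t^{1/2}\mathbf x$ and covariance $\sigma_n^2\W$. Both claims follow, since $\|\mathbf R_t\|$ is bounded and $\lambda_->\xi$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:ach}}\label{app:ach}
We may assume $g>0$. Choose $\rho$ with $\rho_\mu(R)<\rho<\lambda_-e^{-g}$, and put
\begin{align}
\mathcal E=\sup_{\nu\le\mu}\{\cL(\nu)-|\nu|^2\ln\rho\}.
\end{align}
The expression in braces is at most $|\nu|^2\ln(\lambda_+/\rho)$. By \eqref{eq:rho}, it is also at most $R\ln2-|\nu|^2\ln(\rho/\rho_\mu(R))$. Using the first bound for small $|\nu|$ and the second otherwise gives $\mathcal E<R\ln2$. Fix $\epsilon\in(0,1/2)$ so small that
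\begin{align}
&\mathcal E+2\epsilon-2\ln(1-\epsilon)<R\ln2,\label{eq:slack}\\
&\theta:=\frac{(1+\epsilon)\rho}{(1-\epsilon)\lambda_-}<e^{-g}.
\end{align}
We will choose a small $\eta\le\min\{\epsilon,\eta_0\}$, then a large integer $J$, and finally let $N\to\infty$. Put
\begin{align*}
\gamma=\min\{1,\epsilon\eta\lambda_-/2\},\qquad\tau=\min\{\rho,\epsilon\gamma/(2J)\}.
\end{align*}

Fix $\A\in\mathcal T_N$. Call $\bP$ \emph{good} if some polynomial $\varphi$ of degree $K\in[1,2J]$, with $\varphi(0)=1$, satisfies $|\varphi|\le\theta^K$ on the spectrum of $\bP\A$. We bound from below the probability that a uniform point of the Hermitian ball $\|\bP-\I\|\le\eta$ is good. All estimates are uniform over $\mathcal T_N$.

\textit{Step 1: A representative spectrum.}
The matrix $\X=\A^{1/2}\bP\A^{1/2}$ has the same spectrum as $\bP\A$. It is uniform on
\begin{align*}
\mathcal X_\eta=\{\X:(1-\eta)\A\preceq\X\preceq(1+\eta)\A\}.
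\end{align*}
Let $\eta'=(1-\epsilon)\eta$, so that $\operatorname{vol}\mathcal X_{\eta'}=(1-\epsilon)^{N^2}\operatorname{vol}\mathcal X_\eta$. Let $w_\eta(\bl)$ be the Haar probability that $\U\operatorname{diag}(\bl)\U^\He\in\mathcal X_\eta$. By \eqref{eq:weyl}, some ordered $\bl^*$ satisfies
\begin{align}\label{eq:rep}
v_ND(\bl^*)\,w_{\eta'}(\bl^*)\ge(2\lambda_+)^{-N}\operatorname{vol}\mathcal X_{\eta'} .
\end{align}
As $w_{\eta'}(\bl^*)>0$, we have $|\lambda_j^*-\lambda_j(\A)|\le\eta\lambda_j(\A)$ for all $j$. Moreover, $2\gamma\I\preceq\epsilon\eta\A$, and so
\begin{align}\label{eq:move}
\|\bl-\bl^*\|_\infty\le2\gamma\ \Longrightarrow\ w_\eta(\bl)\ge w_{\eta'}(\bl^*).
\end{align}

\textit{Step 2: Groups.}
Put $n=\lceil N/J\rceil$. Split $\bl^*$ greedily, from left to right, into consecutive groups of size at most $n$ and diameter at most $\gamma$. At most $J$ groups have size $n$, and at most $2\lambda_+/\gamma+1$ are smaller. Hence the number $J'$ of groups is at most $2J$ for large $J$.

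Let $c_i$ be the smallest member of group $i$, and put $x_i=c_i+i\gamma/(2J)$. Consecutive centers $x_i$ are at least $\gamma/(2J)$ apart, and each is within $\gamma$ of every member of its group. In the bounded-Lipschitz metric, $J^{-1}\sum_i\delta_{x_i}$ is within
\begin{align}\label{eq:close}
\mathcal O\big(\eta+1/(\gamma J)+J/N+\epsilon_N\big)
\end{align}
of $\mu$.

\textit{Step 3: Choice of the roots.}
Let $\mathcal J\subseteq\{1,\dots,J'\}$ maximize
\begin{align}\label{eq:fek}
\mathcal E_J=\frac1{J^2}\sum_{i,i'\in\mathcal J,\ i\ne i'}\ln\frac{|x_i-x_{i'}|}{\rho}.
\end{align}
Singletons and the empty set both have value zero, so we can take $K=|\mathcal J|\ge1$.

We claim that $\mathcal E_J\le\mathcal E+\epsilon$ once $J$ is large and \eqref{eq:close} is small. Otherwise, along a sequence of counterexamples, $J^{-1}\sum_{i\in\mathcal J}\delta_{x_i}$ has a weak limit point $\nu\le\mu$. Then \eqref{eq:usc} gives $\limsup\mathcal E_J\le\cL(\nu)-|\nu|^2\ln\rho\le\mathcal E$ along the corresponding subsequence, a contradiction. We choose $\eta$, and then $J$, so that the claim applies for large $N$.

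Put $q(x)=\prod_{i\in\mathcal J}(x-x_i)$. Adding or removing one index cannot increase \eqref{eq:fek}. Therefore
\begin{align}\label{eq:opt}
|q(x_i)|\le\rho^K\ \ (i\notin\mathcal J),\quad|q'(x_i)|\ge\rho^{K-1}\ \ (i\in\mathcal J).
\end{align}
Define the widths $h_i=\tau$ for $i\notin\mathcal J$ and $h_i=\tau\rho^{K-1}/|q'(x_i)|$ for $i\in\mathcal J$. They are at most $\tau$, are bounded below independently of $N$, and satisfy
\begin{align}\label{eq:cost}
\sum_i\ln(\tau/h_i)=J^2\mathcal E_J .
\end{align}
For $x\in[x_i,x_i+h_i]$ and $i'\ne i$, we have $|x-x_{i'}|\le(1+\epsilon)|x_i-x_{i'}|$. With \eqref{eq:opt} and $\tau\le\rho$, this gives $|q(x)|\le((1+\epsilon)\rho)^K$ on all these intervals. Also $|q(0)|\ge((1-\epsilon)\lambda_-)^K$. Hence $\bP$ is good whenever the spectrum of $\X$ lies in the union of the intervals.

\textit{Step 4: Volume of the clustered matrices.}
Let group $i$ have $n_i$ members. Let $\mathcal B$ be the box of vectors $\bl$ in which the $j$th member of group $i$ ranges over
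\begin{align*}
x_i+h_i\left[\frac{j-1}{n_i},\frac{j-1/2}{n_i}\right].
\end{align*}
Its volume is $e^{-\mathcal O(N\ln N)}$. Its points are ordered and within $2\gamma$ of $\bl^*$ in the maximum norm. We compare $D(\bl)$ with $D(\bl^*)$ for $\bl\in\mathcal B$.

Within group $i$, the differences of $\bl^*$ are at most $1$, and those of $\bl$ are at least $h_i|j-j'|/(2n_i)$. We have
\begin{align*}
\prod_{j'\ne j}|j-j'|=(j-1)!\,(n_i-j)!\ge\Big(\frac{n_i-1}{2e}\Big)^{n_i-1}.
\end{align*}
So this group contributes at least $(h_i/(8e))^{n^2}$ to the ratio $D(\bl)/D(\bl^*)$. By \eqref{eq:cost}, all groups together contribute at least
\begin{align*}
\exp\{-n^2[J^2\mathcal E_J+2J\ln(8e/\tau)]\}.
\end{align*}

For a pair from groups $i<i'$, the difference in $\bl$ is at least $(1-\epsilon)(x_{i'}-x_i)$. The difference in $\bl^*$ is at most $x_{i'+1}-x_i$, where $x_{J'+1}:=x_{J'}+\gamma$. The ratios telescope in $i'$, so these pairs contribute at least
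\begin{align*}
(1-\epsilon)^{N^2}\prod_{i<J'}\Big(\frac{x_{i+1}-x_i}{x_{J'+1}-x_i}\Big)^{2n^2}
\ge(1-\epsilon)^{N^2}e^{-n^2\mathcal O(J\ln J)} .
\end{align*}
The implied constant does not depend on $J$ or $N$. Combining the two contributions,
\begin{align*}
\frac{D(\bl)}{D(\bl^*)}\ge(1-\epsilon)^{N^2}e^{-N^2[\mathcal E_J+\mathcal O(J^{-1}\ln J)+o(1)]}.
\end{align*}
Integrate over $\mathcal B$, using \eqref{eq:weyl}, \eqref{eq:rep} and \eqref{eq:move}. For $J$ and then $N$ large,
\begin{align}\label{eq:good}
\Pr[\bP\text{ is good}]\ge(1-\epsilon)^{2N^2}e^{-N^2(\mathcal E+2\epsilon)} .
\end{align}

\textit{Step 5: Random coding.}
By \eqref{eq:slack}, the bound \eqref{eq:good} is at least $2^{-R'N^2}$ for some $R'<R$. Among $2^{\lfloor RN^2\rfloor}$ independent uniform codewords, one is therefore good with probability tending to one. Averaging over $\A$ yields a fixed codebook with the same property. For a good codeword, the polynomial $\varphi^{\lfloor k/K\rfloor}$ bounds the right-hand side of \eqref{eq:pcg} by $\theta^{k-2J}$. This is at most $e^{-gk}$ for all $k\ge k_0$, with $k_0$ independent of $N$. \hfill\IEEEQED

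\section{Proof of Theorem \ref{th:con}}\label{app:con}
We first bound the effect of one product. Then, we bound the volume of the matrices on which a fixed procedure solves many systems.

\begin{lemma}[\textit{One Product}]\label{lem:one}
Let $n\ge1$ and $0\le s\le n-1$. Let $\alpha\in\mathbb C$ and $\mathbf w\in\mathbb C^n$ satisfy $|\alpha|^2+\|\mathbf w\|^2=1$. Integrating over $a>0$ and $\bell\in\mathbb C^n$ with $a(1+\|\bell\|^2)\le\lambda_+$, we have
\begin{align}
\iint\|\mathbf w-\alpha\bell\|^{-2s}a^{2n}\,da\,d\bell\le\lambda_+^{2n+1}\frac{\pi^n}{n!}.
\end{align}
\end{lemma}
\begin{IEEEproof}
After integration in $a$, it suffices to show that
\begin{align}\label{eq:oneint}
\int\|\mathbf w-\alpha\bell\|^{-2s}(1+\|\bell\|^2)^{-2n-1}d\bell\le\frac{\pi^n}{n!}.
\end{align}
The weight is proportional to the density of $\mathbf z/\sqrt\chi$, where $\mathbf z\sim\mathcal{CN}(\mathbf 0,\I_n)$ and $\chi$ is an independent Gamma variable of shape $n+1$. For $s>0$, use $y^{-s}=\Gamma(s)^{-1}\int_0^\infty u^{s-1}e^{-uy}du$ and
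\begin{align*}
\E_{\mathbf z}e^{-u\|\sqrt\chi\mathbf w-\alpha\mathbf z\|^2}=\frac{\exp\big(-u\chi\|\mathbf w\|^2/(1+u|\alpha|^2)\big)}{(1+u|\alpha|^2)^{n}}.
\end{align*}
Averaging over $\chi$ shows that $\E\|\mathbf w-\alpha\mathbf z/\sqrt\chi\|^{-2s}$ equals
\begin{align*}
\frac{\Gamma(n+1+s)}{\Gamma(s)\,n!}\int_0^\infty\frac{u^{s-1}(1+u|\alpha|^2)^{s+1}}{(1+u)^{n+1+s}}\,du .
\end{align*}
This increases with $|\alpha|$. So we may take $|\alpha|=1$ and $\mathbf w=\mathbf 0$, as we trivially may for $s=0$. The left-hand side of \eqref{eq:oneint} is then
\begin{align*}
\frac{\pi^n}{(n-1)!}\int_0^\infty\frac{u^{n-1-s}\,du}{(1+u)^{2n+1}}\le\frac{\pi^n}{(n-1)!\,(n+1)}.
\end{align*}
\end{IEEEproof}

\begin{lemma}[\textit{Volume of the Solved Matrices}]\label{lem:vol}
Let $m>K\ge1$, $T=\lfloor(m-1)/K\rfloor$ and $s_i=m-iK-1$. In round $i=1,\dots,T$, a deterministic procedure receives $\bb_i\in\mathbb C^m$, makes $K-1$ adaptive products with an $m\times m$ matrix $\X$, and returns $\hat{\mathbf x}_i$. Let the $\bb_i$ be independent $\mathcal{CN}(\mathbf 0,\I)$ vectors. For $\beta>0$, let $\mathcal S$ be the event that
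\begin{align*}
\|\bb_i-\X\hat{\mathbf x}_i\|_{\X^{-1}}^2\le\beta^2m/\lambda_+\quad\text{for all }i .
\end{align*}
Then
\begin{align}\label{eq:vol}
\int_{\mathbf 0\prec\X\preceq\lambda_+\I}\Pr[\mathcal S\mid\X]\,d\X\le v_m\lambda_+^{m^2}e^{mT}\beta^{2\sum_is_i}.
\end{align}
\end{lemma}
\begin{IEEEproof}
Treat $\hat{\mathbf x}_i$ as the $K$th query of round $i$. Orthonormalize the queries, replacing any dependent one by a new direction. After the last round, continue until there are $m$ queries. Let $\U_j=[\mathbf u_1,\dots,\mathbf u_j]$ contain the first $j$ of them, and put
\begin{align*}
\mathbf S_j&=\X-\X\U_j(\U_j^\He\X\U_j)^{-1}\U_j^\He\X,\\
\br_j(\bb)&=\bb-\X\U_j(\U_j^\He\X\U_j)^{-1}\U_j^\He\bb .
\end{align*}
We regard $\mathbf S_j$ as a matrix on the orthogonal complement of the first $j$ queries, where $\br_j(\bb)$ also lies. Both $\X-\mathbf S_j$ and the map $\br_j$ are determined by the first $j$ responses.

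Take an orthonormal basis of the complement at step $j-1$ that depends only on the past and starts with $\mathbf u_j$. In this basis, with $n=m-j$,
\begin{align}\label{eq:schur}
\mathbf S_{j-1}=\begin{bmatrix}a&a\bell^\He\\a\bell&a\bell\bell^\He+\mathbf S_j\end{bmatrix},\quad
d\mathbf S_{j-1}=a^{2n}da\,d\bell\,d\mathbf S_j .
\end{align}
Given the past, the $j$th response is equivalent to $(a,\bell)$. The constraint $\mathbf 0\prec\mathbf S_{j-1}\preceq\lambda_+\I$ implies $a(1+\|\bell\|^2)\le\lambda_+$ and $\mathbf 0\prec\mathbf S_j\preceq\lambda_+\I$. If $\br_{j-1}/\|\br_{j-1}\|$ has coordinates $(\alpha,\mathbf w)$, then
\begin{align}\label{eq:res}
\br_j/\|\br_{j-1}\|=\mathbf w-\alpha\bell .
\end{align}

The Galerkin residual $\br_{iK}(\bb_i)$ minimizes the $\X^{-1}$-norm of the residual over a space containing $\hat{\mathbf x}_i$. On $\mathcal S$, it therefore has squared Euclidean norm at most $\beta^2m$. Hence the indicator of $\mathcal S$ is at most
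\begin{align}\label{eq:ind}
\prod_{i=1}^T\left[\Big(\frac{\beta^2m}{\|\br_{(i-1)K}\|^2}\Big)^{s_i}\prod_{j=(i-1)K+1}^{iK}\Big(\frac{\|\br_{j-1}\|}{\|\br_j\|}\Big)^{2s_i}\right],
\end{align}
where the residuals in the $i$th bracket are those of $\bb_i$. Factors with $s_i=0$ are read as $1$. The other residuals vanish only on null sets.

Apply \eqref{eq:schur} successively, and integrate \eqref{eq:ind} in reverse chronological order. At a step $j$ of round $i$ we have $s_i\le m-j-1$. By \eqref{eq:res} and Lemma \ref{lem:one}, the step contributes at most $\lambda_+^{2n+1}\pi^n/n!$, whatever the past. Steps after the last round satisfy the same bound, with $s=0$; the final step $n=0$ contributes $\lambda_+$. The product over $n=0,\dots,m-1$ is $v_m\lambda_+^{m^2}$.

It remains to integrate $\bb_i$ at the start of round $i$. Given the past, $\br_{(i-1)K}(\bb_i)$ is a standard complex Gaussian vector of dimension $n'=m-(i-1)K$ plus an independent shift. A shift can only decrease its negative moments, by the Laplace representation used in Lemma \ref{lem:one}. Thus
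\begin{align*}
\E\Big(\frac{m}{\|\br_{(i-1)K}\|^2}\Big)^{s_i}\le m^{s_i}\frac{\Gamma(n'-s_i)}{\Gamma(n')}\le\frac{m^{s_i}}{s_i!}\le e^m .
\end{align*}
Multiplying these bounds proves \eqref{eq:vol}.
\end{IEEEproof}

We now prove the theorem. By \eqref{eq:rho}, some $\nu\le\mu$ of mass $t>0$ satisfies
\begin{align}\label{eq:neg}
R\ln2-\cL(\nu)+t^2(\ln\lambda_+-g)<0 .
\end{align}
Fix $k$, and put $K=k+1$.

\textit{Step 1: The density of $\A$.}
Let $\lambda_j'=Q(u_j)$, with independent $u_j$ uniform on $((j-1)/N,j/N)$. The vector $\bl'$ is ordered, and its density is at most $e^{\mathcal O(N\ln N)}$. Also,
\begin{align*}
\E\ln D(\bl')\ge N^2\cL(\mu)-N\ln\lambda_+,
\end{align*}
since only the $N$ diagonal cells are missing from $N^2\cL(\mu)$. For $\A\in\mathcal T_N$ with spectrum $\bl$, we have $\E\|\bl-\bl'\|_1\le N\epsilon_N$. Formula \eqref{eq:weyl}, Jensen's inequality and Assumption \ref{ass}(ii) give
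\begin{align}\label{eq:dens}
1&\ge v_Ne^{-\mathcal O(N\ln N)}\,\E[p(\bl')D(\bl')]\notag\\
&\ge v_N\,p(\bl)\,e^{N^2\cL(\mu)-o(N^2)},
\end{align}
uniformly on $\mathcal T_N$.

\textit{Step 2: A subfamily of eigenvalues.}
With $\phi$ as in Appendix \ref{app:reg}, let $\mathcal I$ be the set of indices $j$ at which $\lfloor N\int_0^{j/N}\phi\rfloor$ increases. Put $m=|\mathcal I|=\lfloor tN\rfloor$. Then $N^{-1}\sum_{j\in\mathcal I}\delta_{j/N}$ tends weakly to $\phi(u)du$. Since $Q$ is continuous almost everywhere, $N^{-1}\sum_{j\in\mathcal I}\delta_{\lambda_j}\to\nu$ along every sequence of matrices in $\mathcal T_N$.

Apply \eqref{eq:usc} to the pairs of distinct indices that are not both in $\mathcal I$. Their normalized counting measure tends to $\mu\otimes\mu-\nu\otimes\nu$. Hence, uniformly on $\mathcal T_N$,
\begin{align}\label{eq:ratio}
\frac{D(\bl)}{D(\bl_{\mathcal I})}\le e^{N^2(\cL(\mu)-\cL(\nu))+o(N^2)} .
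\end{align}

\textit{Step 3: Many right-hand sides.}
By fixing the randomness, we may assume that the detector is deterministic. Let $\pi_N$ be the probability that $\err\le e^{-gk}$, $\A\in\mathcal T_N$ and $\|\bb\|^2\le C_0N$. It suffices to show that $\pi_N\to0$.

Draw $T=\lfloor(m-1)/K\rfloor$ right-hand sides, independently given the channel. By Jensen's inequality, the same event holds for all of them with probability at least $\pi_N^T$. We now take a union bound over the stored word. On the ball $\|\bb\|^2\le C_0N$, the conditional density of $\bb$ is at most $e^{C_1N}$ times the standard Gaussian density, where $C_1$ depends only on $C_0$. Therefore
\begin{align}\label{eq:union}
\pi_N^T\le2^{RN^2}e^{C_1NT}\max_{\text{word}}\int_{\mathcal T_N}p(\A)F(\A)\,d\A .
\end{align}
Here $F(\A)$ is the probability, for independent standard Gaussian $\bb_i$ and the fixed word, that
\begin{align}\label{eq:succ}
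\|\bb_i-\A\hat{\mathbf x}_i\|_{\A^{-1}}^2\le e^{-2gk}C_0N/\lambda_-\quad\text{for all }i .
\end{align}

\textit{Step 4: Revealing the other eigenvectors.}
By invariance of Haar measure, we can write the matrix in \eqref{eq:weyl} as
\begin{align*}
\A&=\U\big(\X\oplus\operatorname{diag}(\bl_{\mathcal I^c})\big)\U^\He,\\
\X&=\U'\operatorname{diag}(\bl_{\mathcal I})\U'^{\He},
\end{align*}
with independent Haar matrices $\U$ and $\U'$ of sizes $N$ and $m$. Fix $\U$, $\bl_{\mathcal I^c}$, and the last $N-m$ coordinates of each $\U^\He\bb_i$. A product with $\A$ can then be simulated by one product with $\X$. Moreover, \eqref{eq:succ} implies the event $\mathcal S$ of Lemma \ref{lem:vol} for the first $m$ coordinates, with
\begin{align*}
\beta^2=e^{-2gk}\,\frac{C_0N\lambda_+}{m\lambda_-}.
\end{align*}
Use \eqref{eq:ratio}, and then \eqref{eq:weyl} in dimension $m$, to turn the integral over $(\bl_{\mathcal I},\U')$ into an integral over $\X$. Enlarge its domain to $\mathbf 0\prec\X\preceq\lambda_+\I$. The integral over $\bl_{\mathcal I^c}$ costs a factor $e^{\mathcal O(N)}$. Since $2\sum_is_i=m^2/K+\mathcal O(m)$, Lemma \ref{lem:vol} yields
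\begin{align*}
\int_{\mathcal T_N}F\,d\A\le v_N\,e^{N^2(\cL(\mu)-\cL(\nu))+mT+o(N^2)}\lambda_+^{m^2}\beta^{m^2/K}.
\end{align*}
Combining this with \eqref{eq:dens} and \eqref{eq:union},
\begin{align*}
\limsup_{N\to\infty}\frac{T\ln\pi_N}{N^2}\le{}&R\ln2-\cL(\nu)+t^2\ln\lambda_+\\
&-\frac{k}{k+1}\,t^2g+\frac{C_2}{k+1},
\end{align*}
where $C_2$ depends on neither $k$ nor the detector. By \eqref{eq:neg}, the right-hand side is negative for large $k$. Since $T\le N$, it follows that $\pi_N\to0$. \hfill\IEEEQED

\section{Proof of Theorem \ref{th:mp}}\label{app:mp}
We write $\bar\mu_c$ as a mixture of nested arcsine laws, in the manner of \cite{kva}. For $0\le s\le1$, put $b_s^2=(1-s)(1-cs)$ and
\begin{align*}
P_s(x)&=4b_s^2-\big(x-\sqrt c\,(1-2s)\big)^2\\
&=4-(x-\sqrt c)^2-4s(1+\sqrt c\,x).
\end{align*}
This expression is affine in $s$ and nonpositive at $s=1$. Hence the intervals $E_s=\{P_s>0\}$ shrink as $s$ increases. Let $\omega_s$ be the arcsine law on $E_s$, with density $1/(\pi\sqrt{P_s})$. Integrating this density in $s$ gives \eqref{eq:mp}, so $\bar\mu_c=\int_0^1\omega_s\,ds$.

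The potential $\int\ln|x-y|\,d\omega_s(y)$ equals $\ln b_s$ on $E_s$ and is at least $\ln b_s$ elsewhere \cite{st}. Put $\nu_t=\int_0^t\omega_s\,ds$. By nesting,
\begin{align*}
\cL(\nu_t)&=2\int_0^t(t-s)\ln b_s\,ds\\
&=-t^2\big(\psi(t)+\psi(ct)\big).
\end{align*}

Now let $\nu\le\bar\mu_c$ have mass $t$. A compactly supported signed measure of mass zero and finite energy satisfies $\cL\le0$ \cite{st}. Applying this to $\nu-\nu_t$ gives
\begin{align*}
\cL(\nu)\le\cL(\nu_t)+2\int V\,d(\nu-\nu_t),
\end{align*}
where $V$ is the potential of $\nu_t$. The function $V$ equals $V_0=\int_0^t\ln b_s\,ds$ on $E_t$ and is at least $V_0$ elsewhere. Outside $E_t$ we have $\nu\le\bar\mu_c=\nu_t$. Hence
\begin{align*}
\int V\,d(\nu-\nu_t)=\int(V-V_0)\,d(\nu-\nu_t)\le0 .
\end{align*}
So $\nu_t$ maximizes $\cL$ at mass $t$, and \eqref{eq:rho} gives $\rho_{\bar\mu_c}(R)=e^{-G_c(R)}$.

By Lemma \ref{lem:reg}(a) and scaling, $\rho_\mu(R)=\sqrt c\,e^{-G_c(R)}$. Apply Corollary \ref{cor} and let $\lambda_\pm\to\xi+(1\pm\sqrt c)^2$. This proves \eqref{eq:mpb}, and the low-SNR statement follows. \hfill\IEEEQED

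\section{Proof of Theorem \ref{th:main}}\label{app:main}
Let $\mu^{(c)}$ be the rescaled law of Lemma \ref{lem:reg}(b). Theorems \ref{th:ach} and \ref{th:con} give
\begin{align*}
g^*(R)=\ln\frac{1+\xi}{\sqrt{c\varsigma}}-\ln\rho_{\mu^{(c)}}(R)+\mathcal O(\sqrt c),
\end{align*}
with the lower bound attained by Algorithm \ref{alg}. It remains to show that $\rho_{\mu^{(c)}}(R)\to\rho_{\bar\mu_0}(R)$.

All measures involved have density at most $2/\pi$ and support in a fixed interval. On this class, $\cL$ is weakly continuous, because truncating the logarithm changes it by a uniformly small amount.

Given $\nu\le\bar\mu_0$, push the corresponding $\phi(u)du$ forward by the quantile function of $\mu^{(c)}$. This gives measures below $\mu^{(c)}$ that tend to $\nu$, and proves the lower limit. Conversely, since $R>0$, near-maximizers of \eqref{eq:rho} for $\mu^{(c)}$ have masses bounded away from zero. Their weak limit points lie below $\bar\mu_0$, which proves the upper limit. Theorem \ref{th:mp} now gives \eqref{eq:main}.

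Finally, for $c=0$ the function minimized in \eqref{eq:G} is convex in $t$. Its derivative vanishes when
\begin{align}\label{eq:stat}
R\ln2=\frac{t^3\psi'(t)}2=\frac t2-\frac{t^2}4+\frac{1-t}2\ln(1-t).
\end{align}
The right-hand side increases from $0$ to $1/4$ on $[0,1]$. For $R\ln2\ge1/4$, the minimum is at $t=1$, and $\psi(1)=1/4$ gives \eqref{eq:high}. Otherwise, the minimum equals
\begin{align*}
\psi(t)+\frac{t\psi'(t)}2=\sum_{j\ge1}\frac{t^j}{2j(j+1)}=\frac12+\frac{1-t}{2t}\ln(1-t).
\end{align*}
Together with \eqref{eq:stat}, this is \eqref{eq:low}. As $t\to0$, we have $R\ln2\sim t^3/12$ and $G_0\sim t/4$, which gives the cube-root law. \hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{yin} B. Yin, M. Wu, J. R. Cavallaro, and C. Studer, ``Conjugate gradient-based soft-output detection and precoding in massive MIMO systems,'' in \emph{Proc. IEEE GLOBECOM}, 2014.
\bibitem{fang} Y. Fang, L. Chen, C. You, D. Wen, and P. Zhu, ``Finite-precision conjugate gradient method for massive MIMO detection,'' arXiv:2504.09820, 2025.
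\bibitem{wang} J. Wang, S. Liu, S. Wang, Y. Tian, and J. Chen, ``Algorithm-hardware co-design of a lightweight PCG equalizer with a fixed step size for massive MIMO,'' arXiv:2609.00890, 2026.
\bibitem{bake} T. Bake, E. Carson, and Y. Ma, ``Forward and backward error bounds for a mixed precision preconditioned conjugate gradient algorithm,'' arXiv:2510.11379, 2025.
\bibitem{sluis} A. van der Sluis, ``Condition numbers and equilibration of matrices,'' \emph{Numer. Math.}, vol. 14, pp. 14--23, 1969.
\bibitem{demmel} J. Demmel, ``The condition number of equivalence transformations that block diagonalize matrix pencils,'' \emph{SIAM J. Numer. Anal.}, vol. 20, pp. 599--610, 1983.
\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842, 2026.
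\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, ``The gradient complexity of linear regression,'' in \emph{Proc. COLT}, 2020.
\bibitem{memory} ``Preconditioning and momentum are all you need for high-dimensional linear regression,'' arXiv:2612.08755, 2026.
\bibitem{dt} P. Deift and T. Trogdon, ``The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic,'' arXiv:1901.09007, 2019.
\bibitem{rakh} E. A. Rakhmanov, ``Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable,'' \emph{Sb. Math.}, vol. 187, pp. 1213--1228, 1996.
\bibitem{bk} B. Beckermann and A. B. J. Kuijlaars, ``Superlinear convergence of conjugate gradients,'' \emph{SIAM J. Numer. Anal.}, vol. 39, pp. 300--329, 2001.
\bibitem{voic} D. Voiculescu, ``The analogues of entropy and of Fisher's information measure in free probability theory, II,'' \emph{Invent. Math.}, vol. 118, pp. 411--440, 1994.
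\bibitem{ct} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{yao} A. C.-C. Yao, ``Coherent functions and program checkers,'' in \emph{Proc. STOC}, 1990.
\bibitem{aar} S. Aaronson, ``Limitations of quantum advice and one-way communication,'' \emph{Theory Comput.}, vol. 1, pp. 1--28, 2005.
\bibitem{green} A. Greenbaum, \emph{Iterative Methods for Solving Linear Systems}. SIAM, 1997.
\bibitem{agz} G. W. Anderson, A. Guionnet, and O. Zeitouni, \emph{An Introduction to Random Matrices}. Cambridge Univ. Press, 2010.
\bibitem{bs} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010.
\bibitem{gray} R. M. Gray, ``Toeplitz and circulant matrices: A review,'' \emph{Found. Trends Commun. Inf. Theory}, vol. 2, pp. 155--239, 2006.
\bibitem{versh} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
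\bibitem{kva} A. B. J. Kuijlaars and W. Van Assche, ``The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients,'' \emph{J. Approx. Theory}, vol. 99, pp. 167--197, 1999.
\bibitem{st} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\end{thebibliography}
\end{document}
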